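# Tight Bounds for Diameter Approximation by Progressive Cluster Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

The diameter of a large graph can be estimated in linear space by growing clusters from successive random batches of centers and measuring the weighted quotient graph. Ceccarello, Pietracaprina, Pucci and Upfal proved an $O(\log^3 n)$ approximation ratio for one algorithm of this kind. We determine the best ratio that the method can attain. Fix constants $0<\epsilon'<\epsilon<1$, and let $R$ be the optimal radius for $\tau=\lceil n^{\epsilon'}\rceil$ clusters. Allow $k=n^\epsilon$ clusters and growth time $\lambda R$, where $\lambda\to\infty$ and $\lambda=n^{o(1)}$. On graphs of diameter at least $\lambda R\ln n$, the optimal worst-case ratio is asymptotic to
$$\frac{\ln(n\tau/k)}{\ln\lambda}.$$
The lower bound holds on unweighted trees, for every rule that activates the nodes in uniformly random order, even one that knows the graph and the order. The upper bound holds on weighted graphs. It also yields, for arbitrary diameter, a linear-space MapReduce algorithm with ratio $O(\log n/\log\log n)$ within the original round bound. Finally, we show that the worst-case ratio of the original algorithm is $\Theta(\log^2 n)$, and that the ratio of the variant used in its experiments is polynomial.

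## 1 Introduction

When a graph is spread over many machines, a shortest-path computation may need as many communication rounds as there are edges on the paths it explores. Clustering avoids these long chains. Many clusters are grown at once for a short time, each is contracted to a node, and the diameter of the resulting small graph is computed on one machine. The price is accuracy, since a path in the contracted graph pays for a detour to the center of every cluster it crosses. This paper determines the trade-off between that price and the time spent growing the clusters.

*Previous work.* Meyer [Mey08] estimated the diameter from clusters grown around one random batch of centers. Ceccarello, Pietracaprina, Pucci and Upfal added centers progressively, first in unweighted graphs [CPPU15] and then in weighted ones [CPPU16]. Their algorithm CLUSTER2 gives an $O(\log^3 n)$-approximation in linear space and $O(\ell_{R\log n}\log n)$ rounds. Here $R$ is the optimal radius of a $\tau$-clustering, and $\ell_\Delta$ is the number of edges needed by shortest paths of weight at most $\Delta$. A simpler variant, CL-DIAM, had ratio below $1.4$ on all their benchmarks.

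Progressive growth is closely related to the exponential-shift clustering of Miller, Peng and Xu [MPX13], in which detours to the centers stretch an edge by $O(\log n)$ in expectation. Improving on [HW16], Czumaj and Davies [CD21] showed that a random choice among polynomially many scales reduces this logarithmic loss to $O(\log n/\log D)$ at a fixed node of a graph of diameter $D$ (see also [KPR25]). Their bound has the same form as ours. However, the good scale depends on the node, whereas the diameter requires one clustering that serves all paths. Shifts with polynomial tails were used by Davies-Peck [Dav26] to bound the number of clusters of a given radius adjacent to a node.

For distances in the *unweighted* cluster graph, the distortion of exponential shifts is $O(\log n)$ [CDHP20], and some graphs force distortion $\Omega(\log^{1/3}n)$ on every clustering at suitable scales [CDH24]. That lower bound does not address the weighted diameter estimate. We know of no earlier lower bound for this estimate that covers all growth schedules.

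*Our contribution.* We consider all *progressive clusterings*: nodes are activated in uniformly random order, at times set by an arbitrary schedule, and clusters grow at unit speed. Let $\tau=\lceil n^{\epsilon'}\rceil$ and $k=n^\epsilon$, for constants $0<\epsilon'<\epsilon<1$. Allow $k$ clusters and growth time $\lambda R$, with $\lambda\to\infty$ and $\lambda=n^{o(1)}$, and put
$$\alpha^*=\frac{\ln(n\tau/k)}{\ln\lambda}.$$

Our main result is that $\alpha^*$ is the optimal ratio, leading constant included. For every constant $\eta>0$, there is an unweighted tree of diameter at least $\lambda R\ln n$ on which, with high probability, no schedule has ratio below $(1-\eta)\alpha^*$ (Theorem 1). Conversely, a schedule based on the Fréchet distribution has ratio at most $(1+\eta)\alpha^*$ on every weighted graph of diameter at least $\lambda R\ln n$ (Theorem 2).

A truncated single-source search handles smaller diameters. The resulting algorithm has ratio $O(\log n/\log\log n)$ within the space and round bounds of [CPPU16] (Theorem 3). By Theorem 1, no progressive clustering with at most $k$ clusters does asymptotically better in that many growing steps. We also settle the worst-case ratio of CLUSTER2, which is $\Theta(\log^2 n)$ (Theorem 4), and show that CL-DIAM has polynomial ratio on weighted trees (Theorem 5).

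Theorem 1 is a limit of the method, not of parallel diameter approximation in general. For instance, the shortest-path algorithms of [Li20, ASZ20] give ratio $2+\eta$ in polylogarithmic depth, with polylogarithmic work overhead. For arbitrary clusterings we prove only a weaker statement, about the average stretch of the edges (Proposition 1).

*Paper organization.* Section 2 defines progressive clusterings. Section 3 proves the lower bound. Section 4 presents the optimal schedule and its implementation. Section 5 analyzes CLUSTER2 and CL-DIAM.

## 2 Preliminaries

Let $G=(V,E,w)$ be a connected undirected graph with $n$ nodes and positive integer weights polynomial in $n$. We write $\Phi(G)$ for its diameter and $R_G(\tau)$ for the smallest radius of a partition into $\tau$ clusters, each with a center. We let $\ell_\Delta$ be the least integer such that any two nodes at distance at most $\Delta$ are joined by a shortest path with at most $\ell_\Delta$ edges. Cutting a path at the multiples of $\Delta$ shows that $\ell_{j\Delta}\le j(\ell_\Delta+1)$ for integers $j\ge1$.

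Unless stated otherwise, $\epsilon',\epsilon,\tau,k,\alpha^*$ are as in the introduction and $n$ is large. "With high probability" means with probability $1-n^{-\Omega(1)}$, and $\log$ is to base 2.

A clustering algorithm gives each node $v$ a center $c_v$ and the weight $d_v$ of the path along which $v$ was reached from $c_v$. The *quotient graph* $G_C$ has one node per cluster. Each edge $(u,v)$ with $c_u\ne c_v$, called a *cut edge*, gives an edge of $G_C$ of weight $d_u+w(u,v)+d_v$. This weight is at least the distance between the two centers, so
$$\Phi_{\rm approx}(G)=\Phi(G_C)+2\max_v d_v\ \ge\ \Phi(G).$$
Our lower bounds apply to $\Phi(G_C)$ alone.

**Definition 1.** Each node $u$ draws an independent *key* $\kappa_u$, exponential with mean 1. A *schedule of horizon $T$* is a nondecreasing function $s:(0,\infty)\to[0,T]$, which may depend on $G$ and on all the keys. Node $c$ *starts* at time $s(\kappa_c)$ and *reaches* $v$ at time $s(\kappa_c)+\operatorname{dist}(c,v)$. In a *progressive clustering*, $c_v$ is a node that reaches $v$ first, and $d_v=\operatorname{dist}(c_v,v)$. Ties may be broken in any way that leaves the clusters connected.

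Consider an algorithm on an unweighted graph that, in step $t$, selects each uncovered node as a center with an adaptively chosen probability $p_t$, and then grows all clusters by one edge. By memorylessness, it may instead select the uncovered nodes with key at most $-\sum_{j\le t}\ln(1-p_j)$. Hence $T$ such steps produce a progressive clustering of horizon $T$. On unweighted graphs, the definition thus covers uniform sampling and the decompositions of [CPPU15, CPPU16]. It also covers independent shifts drawn from any common distribution.

We use the MapReduce model MR$(M_T,M_L)$ of [PPR+12], with total memory $M_T$ and local memory $M_L$. We assume that a real-valued shift fits in a word.

**Fact 1** ([CPPU16, Section 4.1]). *Let $M_T=\Theta(|E|)$ and $M_L=\Theta(n^\epsilon)$. A parallel relaxation of all edges takes $O(1)$ rounds. For every constant $\epsilon''<\epsilon$, the diameter of a quotient graph with at most $n^{\epsilon''}$ nodes can be approximated within a constant factor in $O(1)$ rounds.*

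## 3 A lower bound for progressive decompositions

In this section we build one tree that is hard for all schedules. Its main parts are combs whose teeth end in large sets of leaves. Suppose the sampling rate passes quickly through the value $1/B$. Then, in a comb with $B$ leaves per tooth, many teeth start at nearly the same time and cut the spine into short pieces with distant centers. To avoid this in every comb, the schedule must pass slowly through all these values, and it runs out of time. The process on a spine is a discrete form of the Johnson–Mehl growth model [JM39].

Let $\lambda\to\infty$ with $\lambda=n^{o(1)}$, and fix a small constant $0<\gamma<(1-\epsilon)/6$. Set
$$R=\lceil\ln^2n\rceil,\quad T=\lceil\lambda\rceil R,\quad M=T^{11},\quad \theta^+=n^{-\gamma},\quad\theta^-=n^{-3\gamma}\tau/k .$$
Let $\mathcal B$ contain the terms not exceeding $n^{1-\gamma}$ of the sequence $B_0=\lceil n^\gamma/\theta^-\rceil$, $B_{j+1}=\lceil e^\gamma B_j\rceil$. Then
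$$\gamma|\mathcal B|\ge\ln(n\tau/k)-5\gamma\ln n-O(1).\tag{1}$$

The unweighted tree $G$ has a root $o$ and the following parts.

- *Combs.* There is one comb for each $B\in\mathcal B$ and each integer $h\in[R-1,T]$. Its *spine* is a path of $2M+1$ *sites*, the middle one adjacent to $o$. From each site $z$, a path of $h-1$ edges leads to a node with $B$ leaves. These leaves form the *tuft* of $z$ and are at distance $h$ from $z$.
- *Spiders.* There are $\lfloor\tau/(2T+2)\rfloor$ spiders. Each has a *body* joined to $o$ by a path of $T+1$ edges, and $S=\lceil n^{2\gamma}k/\tau\rceil$ *legs* of $R$ edges each. The inner nodes of the joining path belong to the spider.
- *Padding.* The parts above have $o(n)$ nodes. Leaves adjacent to $o$ bring the total to $n$.

The *skeleton* consists of $o$ and the non-leaf nodes of the combs, and has $n^{o(1)}$ nodes. Taking as centers the skeleton, the bodies and the joining paths shows that $R_G(\tau)\le R$. Also,
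$$2M\le\Phi(G)\le2(M+T+1).$$

Let $\kappa(z)$ be the smallest key in the tuft of $z$. It is exponential with rate $B$. Call $z$ *eligible* if it is more than $T$ away from the middle and from both ends of its spine. The *pattern* of an eligible site is the vector $(\kappa(z+q))_{|q|\le T}$, where $z+q$ denotes the site at offset $q$ from $z$.

**Lemma 1.** *With high probability, the following hold.*

1. *Every skeleton node has key greater than $\theta^+$.*
2. *At least half of the spiders have all their keys greater than $\theta^-$. Every spider has at least $S\theta^+/2$ legs whose tip has key at most $\theta^+$.*
3. *For every comb and every open axis-parallel box $Q\subseteq(0,\infty)^{2T+1}$, the fraction of eligible sites with pattern in $Q$ is at least $\Pr(\text{pattern}\in Q)-T^{-4}$.*

*Proof.* Item 1 is a union bound. A spider has a key at most $\theta^-$ with probability at most $(SR+T+1)\theta^-=n^{-\gamma+o(1)}$, and $S\theta^+\ge n^\gamma$. Item 2 follows from Markov's inequality and Chernoff's bound.

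For item 3, transform each coordinate to be uniform on $(0,1)$, and round the endpoints of $Q$ inward to multiples of $T^{-6}$. This loses probability at most $2(2T+1)T^{-6}\le T^{-4}/2$, and there are $e^{O(T\ln T)}$ rounded boxes. Split the eligible sites into residue classes modulo $2T+1$. Each class has at least $T^{10}/2$ sites, with independent patterns. By Hoeffding's inequality, the frequency of a given box in a given class falls $T^{-4}/2$ below its mean with probability at most $e^{-T^2/4}$. Since $T\ge\ln^2n$, a union bound over boxes, classes and combs completes the proof. ∎

For the rest of the section, fix keys satisfying Lemma 1. Fix also any schedule $s$ of horizon $T$, and a resulting clustering with at most $k$ clusters. Put $t_0=\lfloor s(\theta^-)\rfloor$ and $t_1=\lfloor s(\theta^+)\rfloor$.

**Lemma 2.** $t_1-t_0\ge R$.

*Proof.* Otherwise $s(\theta^+)<s(\theta^-)+R$. Take a spider with all keys above $\theta^-$, and a leg whose tip has key at most $\theta^+$. The tip starts by time $s(\theta^+)$. Nodes of the spider outside this leg reach it no earlier than $s(\theta^-)+R$, and nodes outside the spider reach it after time $T$. So its center lies in the leg. By Lemma 1, there are at least
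$$\tfrac14\lfloor\tau/(2T+2)\rfloor S\theta^+\ge kn^{\gamma-o(1)}>k$$
such legs, a contradiction. ∎

For integers $t\le t_0$, let $\theta_t=\sup\{\kappa:s(\kappa)<t+1\}$, with $\sup\emptyset=0$. These thresholds are nondecreasing, vanish for $t<0$, and satisfy $\theta^-\le\theta_{t_0}\le\theta^+$. A node with key below $\theta_t$ starts before time $t+1$, and a node with key above $\theta_t$ does not. For real $t\in[-1,t_0]$, define
$$L_B(t)=2B\int_{-1}^{t}\theta_{\lceil x\rceil}\,dx .$$
The next lemma quantifies the time that the schedule must spend on each tuft size.

**Lemma 3.** *Suppose that $\Phi(G_C)\le\alpha\Phi(G)$, where $\alpha\to\infty$ and $\alpha\le\ln n$. Then, for every $B\in\mathcal B$,*
$$\int_{-1}^{t_0}\frac{L_B(t)^2e^{-L_B(t)}}{t_1-t}\,dt\ \ge\ \frac{1-4\gamma}{\alpha}.$$

*Proof.* Write $L=L_B$, and fix a constant $A>1$ with $\big(\int_{1/A}^Axe^{-x}dx\big)^2\ge1-\gamma$. Since $L(t_0)\ge2B\theta^-\ge2n^\gamma$, there is a least integer $b\le t_0$ with $L(b)\ge A$. Put $h=t_1-b-1$. By Lemma 2, $h\in[R-1,T]$. Consider the comb with parameters $(B,h)$.

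Call an eligible site $z$ a *winner* if, for some integer $0\le t\le b$,
$$\theta_{t-1}<\kappa(z)<\theta_t\qquad\text{and}\qquad\kappa(z\pm q)>\theta_{t-q}\quad(1\le q\le T).\tag{2}$$
In that case a leaf of its own tuft reaches $z$ before time $t+1+h\le t_1$. No other node does so. Indeed, skeleton nodes start no earlier than $t_1$, and leaves in the tuft of $z\pm q$ start no earlier than $t-q+1$ and are at distance $h+q$. All remaining nodes are at distance more than $T$.

Thus every winner has its center in its own tuft. As clusters are connected, $G_C$ is a tree, and one of its paths visits the clusters of all the winners. The centers of two winners are at distance at least $2h$. If there are $W$ winners, we get $\Phi(G_C)\ge2h(W-1)$.

Condition (2) describes at most $T+1$ disjoint boxes. Let $p$ be their total probability. By Lemma 1,
$$W\ge\big(p-(T+1)T^{-4}\big)(2M-4T-2).$$
Together with $\Phi(G_C)\le2\alpha(M+T+1)$ and $\alpha/h\ge1/T$, this gives
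$$p\le(1+o(1))\frac{\alpha}{2h}.\tag{3}$$

We now bound $p$ from below. Put $y_t=1-e^{-B\theta_t}$. By independence and summation by parts,
$$p=\sum_{t=0}^b(y_t-y_{t-1})e^{-L(t-1)}\ \ge\ \sum_{t=0}^by_t\big(e^{-L(t-1)}-e^{-L(t)}\big)=\int_{-1}^b\big(1-e^{-L'/2}\big)L'e^{-L}\,dt .$$
Let $J=[\max\{-1,b-\gamma h\},\,b]$ and $I=\int_JL^2e^{-L}dt$. We claim that $I\ge(1-2\gamma)h/\alpha$.

Suppose first that $L\le1/A$ at the left end of $J$. Since $x\le(1-e^{-x/2})(2+x)$ for $x\ge0$, the Cauchy–Schwarz inequality gives
$$1-\gamma\le\Big(\int_JLL'e^{-L}dt\Big)^2\le p\int_JL^2e^{-L}(2+L')\,dt\le p\,(2I+2).$$
The claim follows from (3), because $h/\alpha\to\infty$.

Otherwise, the left end of $J$ is $b-\gamma h$, and $1/A<L<A$ on $[b-\gamma h,b-1]$. Then $I\ge(\gamma h-1)A^{-2}e^{-A}\ge h/\alpha$, because $\alpha\to\infty$.

Finally, $t_1-t\le(1+\gamma)h+1$ on $J$, so the claim implies the lemma. ∎

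Adding these bounds over all tuft sizes gives the main result of the paper.

**Theorem 1.** *Let $\lambda\to\infty$ with $\lambda=n^{o(1)}$, and let $\eta\in(0,1)$ be a constant. For all large $n$, there is an unweighted $n$-node tree $G$ with $\Phi(G)\ge\lambda R_G(\tau)\ln n$ that has the following property. With high probability over the keys, every progressive clustering with horizon at most $\lambda R_G(\tau)$ and at most $k$ clusters satisfies*
$$\Phi(G_C)\ge(1-\eta)\,\alpha^*\,\Phi(G).$$

*Proof.* Take the tree above, so that $\lambda R_G(\tau)\le T$ and $\Phi(G)\ge T\ln n$. Assume the events of Lemma 1, and suppose that some such clustering has $\Phi(G_C)\le\alpha\Phi(G)$ with $\alpha=(1-\eta)\alpha^*$. Then $\alpha\to\infty$ and $\alpha\le\ln n$.

For fixed $t$, the numbers $L_B(t)$, $B\in\mathcal B$, are either all zero or have logarithms at least $\gamma$ apart. The function $x\mapsto e^{2x}\exp(-e^x)$ is unimodal, with integral $1$ and maximum $4/e^2<1$. Hence $\sum_BL_B(t)^2e^{-L_B(t)}\le1/\gamma+2$. Summing Lemma 3 over $B$ and using Lemma 2, we obtain
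$$|\mathcal B|\,\frac{1-4\gamma}{\alpha}\le\Big(\frac1\gamma+2\Big)\ln\frac{t_1+1}{t_1-t_0}\le\Big(\frac1\gamma+2\Big)\ln(\lambda+2).$$
By (1), $\alpha\ge(1-O(\gamma))\alpha^*$. This is a contradiction when $\gamma$ is small enough in terms of $\eta$. ∎

On unweighted graphs, the round bound of [CPPU16] allows $O(R_G(\tau)\log^2n)$ growing steps. With that many steps, every schedule producing at most $k$ clusters therefore has worst-case ratio $\Omega(\log n/\log\log n)$.

## 4 Diameter approximation with an optimal schedule

The factor $1/(t_1-t)$ in Lemma 3 suggests that the time spent on each doubling of the sampling rate should be proportional to the time that remains. Algorithm 1 does this by giving each node a Fréchet-distributed head start $X_u$. Its parameters are $a\ge1$ and $\sigma>0$.

> **Algorithm 1:** F-CLUSTER$(G,a,\sigma)$
>
> 1. Set $\kappa_0\leftarrow1/(n\ln n)$ and $\rho\leftarrow\sigma\kappa_0^{-1/a}$.
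> 2. For each node $u$, set $X_u\leftarrow\sigma(\kappa_u+\kappa_0)^{-1/a}$ and $(c_u,d_u)\leftarrow(u,0)$.
> 3. Repeat until nothing changes: each node $v$, in parallel, takes the pair $(c,d)$ with the largest $X_c-d$ among its own pair and the pairs $(c_u,d_u+w(u,v))$ of its neighbors $u$.

On termination, $c_v$ maximizes $X_c-\operatorname{dist}(c,v)$, and there are almost surely no ties. This is the progressive clustering of horizon $\rho$ with start times $\rho-X_u$. We have $d_v<X_{c_v}\le\rho$, so the labels are final after $\ell_\rho$ steps.

We will compute under the *ideal law*, in which $\kappa_0$ is dropped and $\Pr(X_u\le x)=\exp(-(\sigma/x)^a)$. By memorylessness, the actual law is the ideal law conditioned on all $X_u\le\rho$, an event of probability $e^{-1/\ln n}$. The expectation of a nonnegative variable is therefore at most $\zeta=e^{1/\ln n}$ times its ideal expectation.

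**Lemma 4.** *If $\sigma=4r\mu^{-1/a}$, with $r\ge R_G(\tau)$ and $\mu>0$, the expected number of clusters is at most $\zeta\tau(\mu+2^a)$.*

*Proof.* Use the ideal law. Consider one cluster of an optimal $\tau$-clustering, with $m$ nodes and largest head start $X^*$. Any center $c$ among these nodes has $X_c\ge X^*-2r$.

The event $X^*<4r$ has probability $e^{-m/\mu}$, so it contributes at most $me^{-m/\mu}\le\mu$ centers in expectation. Otherwise $X_c\ge X^*/2$, that is, $\kappa_c\le2^a\kappa^*$ for the smallest of the $m$ keys $\kappa^*$. By memorylessness, the expected number of such nodes is at most $1+(m-1)(2^a-1)\mathbb E[\kappa^*]\le2^a$. Sum over the $\tau$ clusters. ∎

The following calculation is the source of the leading constant.

**Lemma 5.** *For every edge $(u,v)$, $\ \mathbb E\big[(d_u+d_v)\mathbf 1\{c_u\ne c_v\}\big]\le\zeta a\,w(u,v)$.*

*Proof.* Use the ideal law, and write $w=w(u,v)$. For a node $b$ and a real $x$, let
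$$\delta_b(x)=\min\{\operatorname{dist}(b,u)+x,\ \operatorname{dist}(b,v)+w-x\}.$$
Let $U_x$ and $V_x$ be the sets of nodes for which the first and the second term, respectively, is strictly smaller. Suppose that $c_u=c\ne c'=c_v$, and define $(x,y)$ by
$$y=X_c-\operatorname{dist}(c,u)-x=X_{c'}-\operatorname{dist}(c',v)-(w-x).$$
Since $c$ is the unique best node at $u$ and $c'$ is the unique best node at $v$, we have $c\in U_x$, $c'\in V_x$, and $X_b\le y+\delta_b(x)$ for all $b$, with equality for $c$ and $c'$. The triangle inequality then gives $0<x<w$. The change of variables from $(X_c,X_{c'})$ to $(x,y)$ has Jacobian $2$, and $d_u+d_v\le X_c+X_{c'}$.

For fixed $x$ and $y>-\min_b\delta_b(x)$, put $\Lambda_b(y)=(\sigma/(y+\delta_b(x)))^a$. Let $\Lambda$, $\Lambda_U$ and $\Lambda_V$ be the sums of $\Lambda_b$ over all nodes, over $U_x$ and over $V_x$. At $y+\delta_b(x)$, the variable $X_b$ has distribution function $e^{-\Lambda_b}$ and density $-\Lambda_b'e^{-\Lambda_b}$. Moreover, $(y+\delta_b(x))\Lambda_b'=-a\Lambda_b$. The ideal expectation is thus at most
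$$2\int_0^w\!\!\int\sum_{c\in U_x,\,c'\in V_x}(X_c+X_{c'})\,\Lambda_c'\Lambda_{c'}'\,e^{-\Lambda}\,dy\,dx=-2a\int_0^w\!\!\int(\Lambda_U\Lambda_V)'\,e^{-\Lambda}\,dy\,dx .$$
As $y$ grows, $\Lambda$ decreases from $\infty$ to $0$, and $\Lambda_U\Lambda_V\le\Lambda^2/4$. Integrating by parts, with vanishing boundary terms,
$$-\int(\Lambda_U\Lambda_V)'e^{-\Lambda}dy=\int\Lambda_U\Lambda_V(-\Lambda')e^{-\Lambda}dy\le\frac14\int_0^\infty t^2e^{-t}dt=\frac12 .$$
The ideal expectation is therefore at most $aw$. ∎

To bound the diameter, we need this estimate to hold on all shortest paths at once.

**Lemma 6.** *Let $0<\beta\le1$. With probability at least $1-2n^{-2}$, all nodes $u,v$ satisfy*
$$\operatorname{dist}_{G_C}(c_u,c_v)\le\big(1+(\zeta+90\beta)a\big)\operatorname{dist}(u,v)+O(a\rho\ln n/\beta).$$

*Proof.* Fix a shortest path $u=v_0,\dots,v_l=v$ of weight $D$, and let $x_j=\operatorname{dist}(u,v_j)$. Group its edges $(v_j,v_{j+1})$ by the value of $\lfloor x_j/\rho\rfloor$. This gives at most $D/\rho+1$ nonempty *blocks*. For a block $P$, define
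$$Y_P=\min\Big\{\sum_{\text{cut edges }(b,b')\text{ of }P}(d_b+d_{b'}),\quad2\sum_{\text{centers }c\text{ of nodes of }P}X_c\Big\}.$$
The clusters of the ends of $P$ are at distance at most $w(P)+Y_P$ in $G_C$. For the second term in the minimum, erase the loops of the projected walk, so that each cluster is visited at most once. By Lemma 5, $\sum_P\mathbb E[Y_P]\le\zeta aD$.

We next bound an exponential moment of $Y_P$. For real $x$, define
$$\delta_c(x)=\min_j\{\operatorname{dist}(c,v_j)+|x-x_j|\},\qquad y(x)=\max_c\{X_c-\delta_c(x)\}.$$
Both functions are 1-Lipschitz, and $\delta_c(x_j)=\operatorname{dist}(c,v_j)$. Let $K(x)\ge1$ count the nodes $c$ with $(1+1/a)X_c-\delta_c(x)\ge y(x)$. If $c$ is the center of $v_j$, then $c$ is counted whenever $|x-x_j|\le X_c/(2a)$.

All nodes of $P$ except the last have their positions in an interval $J$ of length $\rho$. Since $X_c\le\rho$, the center $c$ of each of them is counted on a subset of $J$ of length at least $X_c/(2a)$. Hence
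$$Y_P\le4a\int_JK(x)\,dx+2\rho\le6a\int_JK(x)\,dx .$$

Fix $x$, use the ideal law, and define $\Lambda_b$ and $\Lambda$ from the present $\delta_b(x)$ as in Lemma 5. Since $\Pr(y(x)\le y)=e^{-\Lambda(y)}$, the variable $\Lambda(y(x))$ is exponential with mean 1. Condition on $y(x)=y$ and on the node attaining it. Every other node $b$ is then counted independently, with probability
$$1-\exp\big(-((1+1/a)^a-1)\Lambda_b(y)\big)\le(e-1)\Lambda_b(y).$$
Therefore $\mathbb E[(5/4)^{K(x)}]\le\frac54\big(1-\frac{e-1}4\big)^{-1}<2.2$. Under the actual law, it follows that $\mathbb E[e^{K(x)/5}]\le3$.

By Jensen's inequality, $Z_P=Y_P/(30a\rho)$ satisfies $\mathbb E[e^{Z_P}]\le3$. As $e^{\beta z}\le1+\beta z+\beta^2e^z$ for $z\ge0$, we get
$$\mathbb E[e^{\beta Z_P}]\le\exp(\beta\,\mathbb E[Z_P]+3\beta^2).$$

The variable $Y_P$ depends only on the head starts of nodes within distance $\rho$ of $P$. Blocks four or more apart in the sequence are at distance greater than $2\rho$, because the path is shortest. The blocks thus split into four classes, each with independent variables. By Markov's inequality, in a class of $m$ blocks, $\sum Z_P$ exceeds its mean by $3\beta m+4\ln n/\beta$ with probability at most $n^{-4}$. Add the four classes and take a union bound over the pairs $u,v$. ∎

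**Theorem 2.** *Let $\lambda\to\infty$ with $\lambda=n^{o(1)}$, and let $\eta>0$ be a constant. Let $G$ be a weighted graph with $\Phi(G)\ge\lambda R_G(\tau)\ln n$. There are parameters, depending on $G$ only through $n$ and $R_G(\tau)$, for which F-CLUSTER has horizon at most $\lambda R_G(\tau)$ and, with high probability, returns at most $k$ clusters with*
$$\Phi_{\rm approx}(G)\le(1+\eta)\,\alpha^*\,\Phi(G).$$

*Proof.* Fix a small constant $0<\gamma<\epsilon-\epsilon'$. Put $r=R_G(\tau)$, $\mu=k/(\tau n^\gamma)$, $\lambda'=\lambda/\ln\lambda$, and
$$a=\frac{\ln(n\ln n/\mu)}{\ln(\lambda'/4)},\qquad\sigma=4r\mu^{-1/a}.\tag{4}$$
Then $\rho=\lambda'r$, $\ a=(1+O(\gamma))\alpha^*\to\infty$, and $2^a=n^{o(1)}\le\mu$. By Lemma 4, the expected number of clusters is $O(kn^{-\gamma})$, so with high probability there are at most $k$.

Apply Lemma 6 with $\beta=\gamma$. Since $\rho\ln n\le\Phi(G)/\ln\lambda$, both its additive term and $2\max_vd_v$ are $o(a\Phi(G))$. Hence $\Phi_{\rm approx}(G)\le(1+O(\gamma))\alpha^*\Phi(G)$, and it suffices to take $\gamma$ small. ∎

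### 4.1 Implementation in the MR model

The next algorithm needs neither knowledge of $R_G(\tau)$ nor an assumption on the diameter.

**Theorem 3.** *Let $2\le\lambda\le n^{\epsilon'}$. On MR$(M_T,M_L)$ with $M_T=\Theta(|E|)$ and $M_L=\Theta(n^\epsilon)$, an upper bound on $\Phi(G)$ within a factor $O(\log n/\log\lambda)$ can be computed in $O(\ell_{\lambda R_G(\tau)}\log n)$ rounds, with high probability.*

*Proof.* We may assume that $\lambda$ exceeds a large constant, since this changes the round bound by a constant factor. Fix $\epsilon''\in(\epsilon',\epsilon)$ and let $\mu=n^{(\epsilon''-\epsilon')/2}$. For $r=1,2,4,\dots$, run F-CLUSTER with the parameters (4), taking $\lambda'=\lambda$. Then $\rho=\lambda r$, $\ 1\le a=O(\log n/\log\lambda)$, and $2^a\le\mu$.

Stop at the first run with at most $n^{\epsilon''}$ clusters. By Lemma 4, with high probability this happens with $r\le2R_G(\tau)$. There are $O(\log n)$ runs, each of $O(\ell_{\lambda R_G(\tau)})$ rounds. With high probability, Lemma 6 holds with $\beta=1$ in all of them.

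Next, run Bellman–Ford from any node, discarding distances above $\rho\ln n$. This takes $O(\ell_{\rho\ln n})=O(\ell_{\lambda R_G(\tau)}\log n)$ rounds. If all nodes are reached, return twice the largest distance. Otherwise $\Phi(G)>\rho\ln n$, so Lemma 6 gives $\Phi_{\rm approx}(G)=O(a\Phi(G))$. In this case, use Fact 1 to return an upper bound on $\Phi_{\rm approx}(G)$ within a constant factor. ∎

With $\lambda=\log n$, the round bound is that of [CPPU16, Theorem 3], and the ratio is $O(\log n/\log\log n)$. With $\lambda=n^\delta$ for a constant $0<\delta\le\epsilon'$, the ratio is constant.

### 4.2 A limit for arbitrary clusterings

Lemma 5 charges the detours edge by edge. We show that, for $\lambda\ge\log n$, no choice of clusters or centers improves the worst case of such a bound by more than a constant factor.

**Proposition 1.** *Let $D\ge1$ and $\lambda\ge256$ be integers, and let $q=4\lambda D$. Let $G$ be the unweighted $D$-dimensional torus of side $q^2$, so that $n=q^{2D}$. Every clustering with at most $n^{3/4}$ clusters and radius at most $\lambda R_G(\sqrt n)$ satisfies*
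$$\frac1{|E|}\sum_{\text{cut edges }(u,v)}(d_u+d_v)\ \ge\ \frac D{96}=\Omega\Big(\frac{\log n}{\log(\lambda\log n)}\Big).$$

*Proof.* Cubes of side $q$ show that $R_G(\sqrt n)\le Dq/2$. The radius is thus at most $q^2/8$, and no cluster wraps around the torus. Give each node $x$ coordinates $x_1,\dots,x_D$ relative to its center. Its $\ell_1$ norm $|x|$ is at most $d_x$. At most $n^{3/4}8^D\le n/4$ nodes have $|x|<D$.

A *run* is a maximal set of consecutive nodes of one cluster on an axis-parallel line. The largest norm in a run occurs at an end, where a cut edge leaves the run. If the run through $x$ in direction $i$ has $m_i(x)$ nodes, the sum in the statement is therefore at least $\sum_x\sum_i|x|/m_i(x)$.

At least half of the nodes of each run satisfy $m_i(x)\le4|x_i|+2$. Let $g(x)$ count the directions in which $x$ satisfies this inequality. Then $\sum_xg(x)\ge nD/2$, and so $\sum_{|x|\ge D}g(x)\ge nD/4$. Two applications of the Cauchy–Schwarz inequality give
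$$\sum_x\sum_i\frac{|x|}{m_i(x)}\ge\sum_x\frac{|x|\,g(x)^2}{4|x|+2D}\ge\frac16\sum_{|x|\ge D}g(x)^2\ge\frac{nD^2}{96}.$$
Finally, $|E|=nD$. ∎

## 5 Analysis of CLUSTER2 and CL-DIAM

We briefly recall the algorithms of [CPPU16], taking $n$ to be a power of two.

CLUSTER repeats the following stage while at least $8\tau\log n$ nodes are uncovered. It selects uncovered nodes independently as centers, $\Theta(\tau\log n)$ of them in expectation. It then grows the clusters by parallel relaxations along paths of weight at most $\Delta$, doubling $\Delta$ until half of the uncovered nodes are reached. The nodes left at the end become singletons. CL-DIAM uses the quotient graph of this clustering.

CLUSTER2 sets $\Delta$ to twice the radius returned by CLUSTER and starts afresh, using only *light* edges, those of weight at most $\Delta$. In iteration $i=1,\dots,\log n$, it selects each uncovered node with probability $2^i/n$ and grows all clusters by $\Delta$. Its weight rescaling carries the progress along an edge over to the next iteration.

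Equivalently, each node $c$ tosses all its coins in advance, and starts at time $(I_c-1)\Delta$, where $I_c$ is its first successful iteration. Each node $v$ joins a center that reaches it first through light edges. The value $d_v$ is the total weight of this light path, and it can be much larger than $\operatorname{dist}(c_v,v)$. The lower bound below exploits this gap.

**Theorem 4.** *On every weighted graph, CLUSTER2 gives $\Phi_{\rm approx}(G)=O(\Phi(G)\log^2n)$ with high probability. There are weighted graphs on which it gives $\Phi(G_C)=\Omega(\Phi(G)\log^2n)$ with high probability.*

*Proof.* For the upper bound we use a counting argument in the style of [MPX13]. Fix $\Delta>0$; if $\Delta=0$, all clusters are singletons. For a node $v$, let $\operatorname{dist}'$ denote light distance, and put $Z_c=I_c+\lfloor\operatorname{dist}'(c,v)/\Delta\rfloor$ for each $c$ in the light component of $v$. If the cluster of $c$ has a node within light distance $\Delta$ of $v$, then $c$ reaches $v$ at most $2\Delta$ after the first arrival. Hence $Z_c\le\min_bZ_b+2$.

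Let $F(i)=\Pr(I_c\le i)$. For $1\le i\le\log n$ we have $2^i/n\le F(i)\le2^{i+1}/n$. It follows that $F(i+3)\le16F(i)+16/n$ for all integers $i$. Thus $\nu(z)=\sum_c\Pr(Z_c\le z)$ satisfies $\nu(z+3)\le16\nu(z)+16$.

Let $z$ be the least integer with $\nu(z)\ge4\ln n$. If there is none, the component has fewer than $4\ln n$ nodes. Otherwise, $\min_bZ_b\le z$ except with probability $n^{-4}$, and $\nu(z+2)=O(\log n)$. By Chernoff's bound and a union bound, with high probability every light ball of radius $\Delta$ meets $O(\log n)$ clusters.

The nodes of any shortest path split into at most $\Phi(G)/\Delta+1$ segments of weight less than $\Delta$. The path therefore meets $O((\Phi(G)/\Delta+1)\log n)$ clusters. Always $d_v\le\Delta\log n$. If $\Delta\ge\Phi(G)$, then all shortest paths are light, and $d_v\le\Phi(G)$. After loop erasure, each cluster adds at most $2\max_vd_v$ to the weight of the path. In both cases the total is $O(\Phi(G)\log^2n)$.

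For the lower bound, put $\beta=\min\{\epsilon',1-\epsilon'\}/4$ and $q=\lfloor\beta\log n/10\rfloor$. Take $\lceil n^\beta\rceil$ spines, each a path of $q$ sites with unit weights. Join the first site of each spine to a common root by an edge of weight $5q$. From each site, a *tooth* of $q$ edges of weight $4q$ leads to a *hub*. Join each tooth node not yet adjacent to its site, including the hub, to that site by an edge of weight $5q$. Distribute all remaining nodes evenly among the hubs, as leaves attached by edges of weight $q$.

Each hub has $B$ or $B+1$ leaves, where $B=n^{1-\beta-o(1)}$. There are $n^{\beta+o(1)}$ non-leaves, and $\Phi(G)\le24q$.

With high probability, the first stage of CLUSTER selects only leaves, including at least one at every hub. The stage ends when its threshold enters $[2q,4q)$, with exactly the hubs and leaves covered. The other nodes become singletons. So the radius is $2q$, CLUSTER2 uses $\Delta=4q$, and the edges of weight $5q$ are not light.

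Choose $i$ with $1/8\le2^iB/n<1/4$. The minimum of $I_c$ over the leaves of a given hub equals $i$ with probability at least $\frac12(1-e^{-1/8})>2^{-5}$. This happens for all hubs of a given spine with probability at least $2^{-5q}\ge n^{-\beta/2}$. With high probability it thus happens for some spine. Also with high probability, no non-leaf has $I_c\le i+q+1$, since the probability that one does is at most $n^{2\beta+\beta/10-1+o(1)}$.

On that spine, every site $z$ is reached from a leaf of its own hub at time $(i-1+q)\Delta+q$, strictly before any other arrival. Hence $d_z>4q^2$, and no cluster extends from one tooth of this spine to another. Its $q-1$ edges are therefore bridges of $G_C$ on a common path, each of weight above $8q^2$. We conclude that $\Phi(G_C)/\Phi(G)\ge q(q-1)/3=\Omega(\log^2n)$. ∎

CL-DIAM omits the second clustering. As with the single batch of centers in [Mey08], this costs a polynomial factor in the worst case.

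**Theorem 5.** *For every constant $0<\beta<\min\{\epsilon',1-\epsilon'\}$, there are weighted trees on which CL-DIAM has ratio $\Omega(n^\beta)$ with high probability, for any initial value of $\Delta$.*

*Proof.* Take a path of $q=\lfloor n^\beta\rfloor$ sites with unit weights. Distribute the other nodes evenly among the sites, as leaves attached by edges of weight $q$. Then $\Phi(G)\le3q$.

With high probability, the first stage selects $O(\tau\log n)$ nodes, none of them a site, and at least one leaf at every site. Nothing grows while $\Delta<q$. The first relaxation with $\Delta\ge q$ assigns each site $z$ to one of its own leaves, with $d_z=q$, and no later relaxation improves this. Once $\Delta\ge2q$, all remaining leaves are covered in one step and the algorithm ends. The sites lie in distinct clusters, so $\Phi(G_C)\ge2q(q-1)$, and the ratio is at least $2(q-1)/3$. ∎
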